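\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ExploreThenUCB}{\texttt{ExploreThenUCB}}

\title{\Large One Invariant for Both Players: A Short Proof of the Regret Bound\\ for Decentralized Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform and its user often learn at the same time, each from their own rewards and with different objectives. Donahue, Immorlica, Jagadeesan, Lucier, and Slivkins modeled this as a Stackelberg game between two bandit learners with action sets $\A$ and $\B$. Their main theorem states that $\ExploreThenUCB$ gives both players regret $O((|\A||\B|\log T)^{1/3}T^{2/3})$ against error-tolerant benchmarks. We give a short, self-contained proof of this theorem, for the same algorithm and the same class of followers. The separate analyses of the two players are replaced by one invariant: the leader never returns to an action on which either player has built up a large deficit. We also give a short proof of the accompanying lower bound and strengthen it by a factor of order $|\A|^{1/3}$, which closes a gap left open in their work.
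\end{abstract}

\section{Introduction}

Consider a recommender system that is learning which slate to display while its user is learning which item to pick. The system moves first and the user responds. Neither sees the other's reward, and a choice that matters little to one may matter greatly to the other.

\citet{DIJLS24} formalized such interactions as \emph{decentralized Stackelberg games}. They showed that the two players cannot both be guaranteed their Stackelberg equilibrium utilities, and they introduced \emph{$\gamma$-tolerant benchmarks}, which allow for small errors by the other player. In their main algorithm, the leader gives the follower time to learn and then runs UCB. Both players then have $\tilde O(T^{2/3})$ regret, although the leader pursues only its own reward. The original proof reaches this conclusion by a different calculation for each player. We ask: \textit{is there a single reason why both players do well?}

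We show that there is. Fix a tolerance $\epsilon$, and define a player's \emph{deficit} on a leader action to be their accumulated regret on that action, less an allowance of $2\epsilon$ per round.
\begin{itemize}
\item \textbf{One argument for both players:} With high probability, UCB never selects an action on which either player's deficit exceeds $400\log T/\epsilon^2$. Adding up the deficits proves the main theorem of \citet{DIJLS24}, with explicit constants (Theorem~\ref{thm:upper}). The only outside fact used is the Gaussian tail bound.
\item \textbf{Matching lower bound:} Any pair of algorithms incurs regret $\Omega((|\A||\B|)^{1/3}T^{2/3})$ for some player on some instance (Theorem~\ref{thm:lower}). The earlier bound was $\Omega(|\B|^{1/3}T^{2/3})$. This result is independent of the first.
\end{itemize}

The invariant holds for a simple reason. An action with a large deficit has been sampled many times. UCB selects such an action only if it has been good for the leader on average. But an action that has been good for the leader on average has met \emph{both} benchmarks up to $2\epsilon$, so it has no deficit at all.

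\subsection{Related Work}

The closest work is the original proof \citep[Appendix C.3]{DIJLS24}. After fixing a clean event, it proves a lemma about each arm's average reward up to that arm's last pull. For the leader, it sums the resulting confidence widths using Jensen's inequality. For the follower, it splits the regret into three terms and separately counts the pulls of arms outside the leader's approximate best-response set. A variant in Appendix F.2.1 of that paper handles the follower with a time-varying tolerance. We know of no other proof.

Our argument has no last-pull lemma, sum of confidence widths, or decomposition of the follower's regret. It keeps two ingredients of the original: the clean event, and the comparison with the index of a maximin arm. Our Lemma~\ref{lem:static} is an averaged form of an observation that \citet[Appendix C.2]{DIJLS24} make for the single action pair to which their warmup algorithm commits. The new step is to turn this observation into an invariant of UCB that does not distinguish between the players.

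The leader's benchmark builds on the pessimistic Stackelberg values of \citet{BJWX21} and \citet{GHWX23}. \citet{YC24} also study two decentralized learners, and prove gap-dependent convergence to the exact equilibrium. \citet{K24} and \citet{ILMTW26} analyze optimistic algorithms against a maximin value, where only one player's regret is at stake.

Our tools come from the bandit literature. Optimism is used as in \citet{ACF02}. Drawing randomness in advance and writing off losses of order $\epsilon$ are textbook devices \citep{S19,LS20}. Deficits are akin to satisficing and lenient regret \citep{RSL17,MM21}, except that ours are signed, so good rounds offset bad ones. The lower bound adapts the payoffs of \citet[Appendix B.5]{DIJLS24}, turning them into a search problem resembling maximin action identification \citep{GKK16}. It combines the averaging argument of \citet{ACFS02} with the standard idea of changing measure only while an arm has few samples (e.g., \citealp{MT04}).

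\section{Model and assumptions}

We use the model of \citet{DIJLS24}. An instance $\I=(\A,\B,v_1,v_2)$ consists of finite action sets for the leader (Player 1) and the follower (Player 2), together with mean rewards $v_1,v_2:\A\times\B\to[0,1]$. The horizon is $T\ge2$, and logarithms are natural.

\subsection{Interaction between players}

In round $t$, the leader picks an arm $a_t\in\A$. The follower sees it and picks $b_t\in\B$. Player $i$ then receives $v_i(a_t,b_t)$ plus fresh, independent $\mathcal N(0,1)$ noise. Rewards are private, and the leader does not see $b_t$. This is called a \emph{strongly decentralized} Stackelberg game.

\subsection{Measuring regret}

The regret of Player $i$ against a benchmark $\beta_i$ is
\[
R_i(T;\I)=\mathbb E\Big[\sum_{t=1}^T\big(\beta_i-v_i(a_t,b_t)\big)\Big].
\]
We write $R_i(T)$ for its supremum over $v_1$ and $v_2$.

\subsection{Assumption on the follower's algorithm}

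For $\epsilon\ge0$, the follower's $\epsilon$-best responses to $a$ form the set
\[
\B_\epsilon(a)=\Big\{b\in\B: v_2(a,b)\ge\max_{b'\in\B}v_2(a,b')-\epsilon\Big\}.
\]
The follower has \emph{high-probability instantaneous regret} $g$ if, for every instance and every leader algorithm, the following holds with probability at least $1-|\A|T^{-3}$: for all $a$ and $n$, the response to the $n$th pull of $a$ lies in $\B_{g(n)}(a)$. The function $g$ may depend on $T$ and on the action sets. Nothing else is assumed, so the follower may keep changing its responses and may share information across arms.

\section{$\gamma$-tolerant benchmarks and regret bounds}

We recall the benchmarks and the algorithm, and then state the upper and lower bounds.

\subsection{$\gamma$-tolerant benchmarks}

Let $V_\epsilon$ be the value that the leader can secure against $\epsilon$-best responses. Let $\A_\epsilon$ contain the arms that reach this value, up to $\epsilon$, under some such response:
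\[
V_\epsilon=\max_{a\in\A}\min_{b\in\B_\epsilon(a)}v_1(a,b),
\qquad
\A_\epsilon=\Big\{a\in\A:\max_{b\in\B_\epsilon(a)}v_1(a,b)\ge V_\epsilon-\epsilon\Big\}.
\]

\begin{definition}[\citealp{DIJLS24}]\label{def:bench}
For $\gamma>0$, the \emph{$\gamma$-tolerant benchmarks} are
\[
\beta_1=\inf_{0\le\epsilon\le\gamma}\big(V_\epsilon+\epsilon\big),
\qquad
\beta_2=\inf_{0\le\epsilon\le\gamma}\Big(\min_{a\in\A_\epsilon}\max_{b\in\B}v_2(a,b)+\epsilon\Big).
\]
\end{definition}
All regrets below refer to these benchmarks.

\subsection{Main theorem}

\paragraph{$\ExploreThenUCB(E)$.} The leader first pulls each arm $E$ times and discards the observations. The remaining rounds form the \emph{UCB phase}. An arm $a$ that has been pulled $n\ge1$ times in this phase, with empirical mean reward $\hat v(a)$, has index
\[
U(a)=\min\Big(1,\ \hat v(a)+10\sqrt{(\log T)/n}\Big).
\]
An arm not yet pulled in this phase has index $1$. In each round the leader selects an arm of largest index, breaking ties arbitrarily.

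\medskip
The first assertion below is the main theorem of \citet[Section 4.4]{DIJLS24}.\footnote{The condition on $\gamma$ is the one in their proof and in their Section 6.1. The sentence introducing their theorem omits its logarithmic factor. Appendix~\ref{app:gamma} shows that this factor is needed.}

\begin{theorem}\label{thm:upper}
Let $\rho=(|\A||\B|(\log T)/T)^{1/3}$, $\gamma=\omega(\rho)$, and $E=\Theta(|\A|^{-2/3}(|\B|\log T)^{1/3}T^{2/3})$. In a strongly decentralized Stackelberg game, let the leader run $\ExploreThenUCB(E)$. Let the follower run any algorithm whose high-probability instantaneous regret satisfies $g(n)=O(\rho)$ for $n>E$. Then
\[
\max(R_1(T),R_2(T))=O\big(|\A|^{1/3}|\B|^{1/3}(\log T)^{1/3}T^{2/3}\big).
\]
More precisely, for any $E$ and $\gamma$, and any $\epsilon\in(0,\gamma]$ such that $g(n)\le\epsilon$ for all $n>E$,
\begin{equation}\label{eq:main}
\max(R_1(T),R_2(T))\le 2\epsilon T+|\A|\Big(E+\frac{400\log T}{\epsilon^2}+2\Big).
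\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
In the UCB phase the follower plays $\epsilon$-best responses, so some index is always at least $V_\epsilon$. An arm with deficit above $N=400\log T/\epsilon^2$ has more than $N$ samples, so its index is within $\epsilon$ of the leader's average value on it. If it were selected, that average would be at least $V_\epsilon-\epsilon$, which forces both deficits to be nonpositive. Hence no deficit ever exceeds $N+1$. Appendix~\ref{app:upper} gives the complete proof.
\end{proof}

\subsection{Regret lower bound}

\citet[Section 4.5]{DIJLS24} prove a lower bound of $\Omega(|\B|^{1/3}T^{2/3})$ and leave the dependence on $|\A|$ open. We show that the factor $|\A|^{1/3}$ in Theorem~\ref{thm:upper} is necessary. As in their work, the bound holds even for a \emph{centralized} learner, who picks both actions and sees both rewards, and who can therefore simulate any pair of algorithms.

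\begin{theorem}\label{thm:lower}
Let $k=|\A|-1\ge1$, $m=|\B|-1\ge1$, $T\ge km$, and $\gamma>0$. For every centralized learner there is an instance $\I$ with
\[
\max(R_1(T;\I),R_2(T;\I))\ge\tfrac1{30}(km)^{1/3}T^{2/3}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
One arm is safe. Each other arm is better for the leader by $\delta$, unless it hides a response that the follower prefers by $\delta$ and that gives the leader nothing. To meet both benchmarks, the learner must decide whether \emph{every} such arm hides a response. We choose the hiding places independently across arms, whereas the earlier construction uses one place for all of them. Deciding then takes order $km/\delta^2$ rounds of constant loss, while deciding wrongly costs order $\delta T$. Appendix~\ref{app:lower} gives the complete proof.
\end{proof}

\section{Discussion}

We showed that one invariant of UCB accounts for both players' guarantees. The proof can be short because the benchmarks already cost order $\epsilon$ per round in the analysis, so there is no need to follow a confidence width once it drops below $\epsilon$. The original proof does follow it, obtaining a term $O(\sqrt{|\A|T\log T})$ for the leader that is absorbed in the final bound.

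The benchmarks enter only through Lemma~\ref{lem:static} and the fact that a round adds at most $1$ to a deficit. If the additive $\epsilon$ in Definition~\ref{def:bench} is replaced by any regularizer $f(\epsilon)\ge0$, the same proof therefore gives \eqref{eq:main} with $\epsilon+f(\epsilon)$ in place of $2\epsilon$.

Standard follower algorithms satisfy the hypothesis of Theorem~\ref{thm:upper} \citep[Section 7.1]{DIJLS24}. For $\gamma=\omega(\rho)$ and $T\ge|\A||\B|$, the two theorems thus determine the optimal regret up to a factor $O((\log T)^{1/3})$. We do not know whether this factor can be removed.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix an instance, and fix $\epsilon\in(0,\gamma]$ with $g(n)\le\epsilon$ for all $n>E$. We begin with a fact about the static game.

\begin{lemma}\label{lem:static}
Let $\bar v_i$ be the average of $v_i(a,b)$ over a nonempty list of responses $b\in\B_\epsilon(a)$, with repetitions allowed. If $\bar v_1\ge V_\epsilon-\epsilon$, then $\bar v_i\ge\beta_i-2\epsilon$ for both $i=1,2$.
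\end{lemma}
\begin{proof}
First, $\beta_1\le V_\epsilon+\epsilon\le\bar v_1+2\epsilon$. Next, some $b$ in the list has $v_1(a,b)\ge V_\epsilon-\epsilon$, so $a\in\A_\epsilon$. Hence $\beta_2\le\max_{b\in\B}v_2(a,b)+\epsilon\le\bar v_2+2\epsilon$.
\end{proof}

\paragraph{Notation.} Let $N=400\log T/\epsilon^2$ and $d_{i,t}=\beta_i-2\epsilon-v_i(a_t,b_t)$. Since $\beta_i\le1+\epsilon$, we have $d_{i,t}\le1$. At any moment, consider the rounds of the UCB phase so far in which $a$ was pulled. Let $n(a)$ be their number, let $\bar v_i(a)$ be the average of $v_i(a,b_t)$ over them, and let the \emph{deficit} $D_i(a)$ be the sum of $d_{i,t}$ over them.

\paragraph{Clean event.} Draw independent standard Gaussians $Z_{a,j}$ in advance, and use $Z_{a,j}$ as the leader's noise on the $j$th pull of $a$ in the UCB phase, whatever the response is. Each variable is read at most once, and only after both actions are chosen, so the law of the game is unchanged. Let $G$ be the event that
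\begin{itemize}
\item $b_t\in\B_\epsilon(a_t)$ throughout the UCB phase, and
\item $|Z_{a,1}+\dots+Z_{a,n}|\le10\sqrt{n\log T}$ for all $a\in\A$ and $1\le n\le T$.
\end{itemize}
Every arm has $E$ pulls before the UCB phase, so the first condition fails with probability at most $|\A|T^{-3}$. Each of the $|\A|T$ inequalities in the second fails with probability at most $2T^{-50}$, because $\mathbb P[|\mathcal N(0,1)|>x]\le2e^{-x^2/2}$. Thus $\mathbb P[G^c]\le|\A|/T$. On $G$, since $\bar v_1(a)\le1$, every arm with $n(a)\ge1$ satisfies
\begin{equation}\label{eq:index}
\bar v_1(a)\le U(a)\le\bar v_1(a)+20\sqrt{(\log T)/n(a)}.
\end{equation}

\begin{lemma}[Invariant]\label{lem:invariant}
On $G$, for either player $i$, no arm $a$ is selected while $D_i(a)>N$.
\end{lemma}
\begin{proof}
An arm attaining the maximum in $V_\epsilon$ has leader value at least $V_\epsilon$ under every $\epsilon$-best response. Its index starts at $1$ and, by \eqref{eq:index}, stays at least $V_\epsilon$. So every selected arm has index at least $V_\epsilon$.

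Suppose $a$ is selected while $D_i(a)>N$. Then $n(a)\ge D_i(a)>N$, so \eqref{eq:index} gives $\bar v_1(a)\ge U(a)-\epsilon\ge V_\epsilon-\epsilon$. Lemma~\ref{lem:static} now gives $D_i(a)=n(a)(\beta_i-2\epsilon-\bar v_i(a))\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A deficit starts at $0$ and grows by at most $1$ per pull, so on $G$ it never exceeds $N+1$, by Lemma~\ref{lem:invariant}. Including the exploration rounds, $\sum_{t=1}^T d_{i,t}\le|\A|(E+N+1)$ on $G$. Off $G$, this sum is at most $T$. Therefore, for $i=1,2$,
\[
R_i(T;\I)=2\epsilon T+\mathbb E\Big[\sum_{t=1}^T d_{i,t}\Big]\le2\epsilon T+|\A|(E+N+2),
\]
which is \eqref{eq:main}.

For the first assertion, take $\epsilon=C\rho$, where $C\ge1$ is a constant with $g(n)\le C\rho$ for $n>E$. This is allowed because $\gamma=\omega(\rho)$. Then $\epsilon T$ and $|\A|E$ are $O(\rho T)$, and $|\A|(N+2)=O(\rho T/|\B|+|\A|)$. If $|\A|\le T$, then $|\A|=O(\rho T)$. Otherwise the trivial bound $R_i(T;\I)\le T$ is already $O(\rho T)$. In both cases the regret is $O(\rho T)$, as claimed.
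\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two standard facts (see \citealp[Chapters 14--15]{LS20}). Pinsker's inequality states that $P(F)-Q(F)\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for every event $F$. For the second, run one learner in two environments whose reward pairs, given the history and the current actions, are $\mathcal N(\mu_t,I_2)$ and $\mathcal N(\mu'_t,I_2)$. By the chain rule, the laws $P$ and $Q$ of the two histories satisfy $\mathrm{KL}(P\|Q)=\frac12\mathbb E_P\sum_t\|\mu_t-\mu'_t\|^2$.

\paragraph{Instances.} Let $\A=\{0,\dots,k\}$, $\B=\{0,\dots,m\}$, and $\delta=\frac13(km/T)^{1/3}\le\frac13$. For $s\in\{0,\dots,m\}^k$, define $\I_s$ by
\[
(v_1(a,b),v_2(a,b))=
\begin{cases}
(\frac12,\ 3\delta)&\text{if }a=0,\\
(\frac12+\delta,\ \delta)&\text{if }a\ge1,\ b=0,\\
(0,\ 2\delta\cdot\mathbf 1[b=s_a])&\text{if }a\ge1,\ b\ge1.
\end{cases}
\]
Let $P_s$ be the law of the history on $\I_s$. Call a round of the third kind a \emph{probe} of $a$. Let $Y_a$ count the probes of $a$, and let $X$ count the rounds with $a_t\ne0$.

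\paragraph{Benchmarks.} Arm $0$ ensures $V_\epsilon\ge\frac12$ for every $\epsilon$, so $\beta_1\ge\frac12$ on every instance.
\begin{itemize}
\item \textit{Suppose $s$ has no zero entry.} For $\epsilon<\delta$, we have $\B_\epsilon(a)=\{s_a\}$ for all $a\ge1$, so $\A_\epsilon=\{0\}$. For $\epsilon\ge\delta$, every arm has $\max_b v_2(a,b)+\epsilon\ge3\delta$. Thus $\beta_2\ge3\delta$. Checking the three kinds of rounds gives
\begin{equation}\label{eq:nozero}
R_2(T;\I_s)\ge\delta\,\mathbb E_s[X],
\qquad
R_1(T;\I_s)+R_2(T;\I_s)\ge\tfrac12\sum_{a=1}^k\mathbb E_s[Y_a].
\end{equation}
\item \textit{Suppose $s_a=0$ for some $a$.} For $\epsilon<\delta$, we have $\B_\epsilon(a)=\{0\}$, so $V_\epsilon=\frac12+\delta$. For $\epsilon\ge\delta$, we have $V_\epsilon+\epsilon\ge\frac12+\delta$. Thus $\beta_1\ge\frac12+\delta$, and
\begin{equation}\label{eq:zero}
R_1(T;\I_s)\ge\delta\,\mathbb E_s[T-X].
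\end{equation}
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose, for a contradiction, that both regrets are at most $\delta T/10=\frac1{30}(km)^{1/3}T^{2/3}$ on every $\I_s$. Let $n=\delta T/k$ and
\[
F_a=\{X>T/2\}\cup\{Y_a>n\}.
\]
Write $\operatorname{avg}$ for the uniform average over $s\in\{1,\dots,m\}^k$ and $a\in\{1,\dots,k\}$, and write $s^a$ for $s$ with entry $a$ set to $0$. By \eqref{eq:nozero}, $\mathbb E_s[X]\le T/10$ and $\operatorname{avg}\mathbb E_s[Y_a]\le2n/5$. By \eqref{eq:zero}, $\mathbb E_{s^a}[T-X]\le T/10$. Markov's inequality then gives
\begin{equation}\label{eq:gap}
\operatorname{avg}P_s(F_a)\le\tfrac15+\tfrac25=\tfrac35,
\qquad
P_{s^a}(F_a)\ge\tfrac45.
\end{equation}

Let $Q_{s,a}$ be the law of the history when rewards follow $\I_s$ on the first $\lfloor n\rfloor$ probes of $a$, and follow $\I_{s^a}$ in all other rounds. This environment agrees with $\I_s$ until a further probe of $a$ is chosen, at which point $F_a$ has occurred. Hence $Q_{s,a}(F_a)=P_s(F_a)$.

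Let $M_{a,b}$ count the uses of response $b$ among the first $\lfloor n\rfloor$ probes of $a$. The chain rule gives $\mathrm{KL}(P_{s^a}\|Q_{s,a})=2\delta^2\,\mathbb E_{s^a}[M_{a,s_a}]$. The law $P_{s^a}$ does not depend on $s_a$, and $\sum_{b=1}^m M_{a,b}\le n$. So the average divergence is at most $2\delta^2n/m=2/27$. By Pinsker's inequality and concavity of the square root,
\[
\operatorname{avg}\big(P_{s^a}(F_a)-P_s(F_a)\big)\le\sqrt{1/27}<\tfrac15,
\]
which contradicts \eqref{eq:gap}.
\end{proof}

\section{The condition on $\gamma$}\label{app:gamma}

The first assertion of Theorem~\ref{thm:upper} fails if $\gamma=o(\rho)$. Take $|\A|=1$ and $\B=\{b,b'\}$. Let the follower alternate for $E$ rounds and then commit to $b'$, unless the empirical mean of $b$ is larger by more than $2C\rho$, in which case it commits to $b$. Since $\sqrt{(\log T)/E}=\Theta(\rho)$, for a large constant $C$ the empirical difference is within $C\rho$ of the true difference with probability at least $1-T^{-3}$. This follower therefore has $g(n)\le3C\rho$ for $n>E$.

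Now let the mean rewards be $(1,2\gamma)$ at $b$ and $(0,0)$ at $b'$, so that $\beta_1=1$. For large $T$ we have $2\gamma\le C\rho$, so the follower commits to $b'$ with probability at least $1-T^{-3}$. Hence $R_1(T)=\Omega(T)$.

\end{document}
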